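# A Short Proof of the Error Bounds for Dual Smoothing in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator in convex regression solves a quadratic program with one constraint for each ordered pair of observations. Aybat and Wang regularize this program and solve a partial dual by a parallel accelerated gradient method. Their main results bound the errors in the fitted values and subgradients, the constraint violation, and the number of iterations. We give a short proof whose only prerequisites are the optimality conditions of quadratic programming and Carathéodory's theorem. It makes the constant in the subgradient bound explicit and improves a factor of order $N$ to order $\sqrt N$. Two constants in the printed iteration counts need correction, and we show by examples that both corrections are necessary.

**Keywords** Convex regression · Tikhonov regularization · Dual smoothing · Error bounds

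## 1 Introduction

In *convex regression* one observes noisy values $\bar y_1,\dots,\bar y_N$ of an unknown convex function at locations $\bar x_1,\dots,\bar x_N\in\mathbb R^n$. The values $y_\ell$ and subgradients $\xi_\ell$ of the least squares estimator at these locations solve the quadratic program (QP)

$$\min_{y,\xi}\Big\{\tfrac12\sum_{\ell=1}^N(y_\ell-\bar y_\ell)^2:\ \ y_m-y_\ell+\langle\xi_\ell,\bar x_\ell-\bar x_m\rangle\ge0,\quad \ell\ne m\Big\}.\tag{1}$$

The estimator goes back to Hildreth [11]; see [16] for its consistency in several variables. Since (1) has $N(N-1)$ constraints, specialized first-order methods have been developed for it [1, 2, 7, 14].

Aybat and Wang [1, 2] penalize the subgradients, split the observations into blocks, and dualize the constraints joining different blocks. They solve the dual by a parallel accelerated proximal gradient method, P-APG. Their main results, Theorems 2 and 3 of [2], describe the primal point obtained from an inexact dual solution. The proof combines a Hölder estimate for the regularization path, a primal recovery theorem, and a computation of Laplacian spectra. It also quotes Danskin's theorem, Nesterov's smoothing theorem, the convergence rates of gradient methods, and Yen's theorem [18] on projections onto moving polyhedra.

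In this paper we prove both results, as Theorems 1 and 2 below, without quoting any of these. Two observations shorten the argument.

1. The quadratic growth of the Lagrangian can be tested directly at the *unregularized* solution. This bounds the regularization error and the optimization error in one step. The same inequality gives the rates, with no need to differentiate the dual function.
2. The error in the subgradients is a nonnegative combination of signed active constraint rows. One application of Carathéodory's theorem to this combination replaces the sensitivity theory.

All error bounds of [2, Theorems 2 and 3] are proved for every value of the regularization parameter $\gamma>0$, with the same or smaller constants. The iteration counts printed there need two corrections. For $\gamma>1$ the step size is too long, and $\gamma$ must be replaced by $\min\{1,\gamma\}$ in the step size and the resulting counts. In the count for plain gradient ascent, the multiplier bound $B_\theta^*$ should be $B_\theta^*(\gamma)$, as it is for P-APG. For small $\gamma$ we recover both counts as printed (Remark 1).

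Section 2 contains the complete proof. Section 3 compares it with earlier arguments and credits the ideas it borrows. Section 4, which the proof does not use, shows that the uncorrected counts are false in general.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $(x)_+=\max\{x,0\}$ and $(x)_-=\min\{x,0\}$, componentwise. For $\eta=(y,\xi)\in\mathbb R^N\times\mathbb R^{Nn}$ and $\gamma>0$, let $\|\eta\|_\gamma^2\triangleq\|y\|^2+\gamma\|\xi\|^2$.

## 2 Methodology

Let $\|\bar x_\ell\|\le B_x$ for all $\ell$. Write the constraints of (1) as $A\eta=A_1y+A_2\xi\ge0$, where

$$(A_1y)_{\ell m}=y_m-y_\ell,\qquad (A_2\xi)_{\ell m}=\langle\xi_\ell,\bar x_\ell-\bar x_m\rangle .$$

The optimal $y^*$ in (1) is the projection of $\bar y$ onto a polyhedron. Let $\xi^*$ be the vector of least norm for which $\eta^*=(y^*,\xi^*)$ is feasible.

We use two textbook facts; see, e.g., [5].

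* **Optimality conditions.** A point of the polyhedron $\{z:\langle a_i,z\rangle\ge\beta_i\ \forall i\}$ minimizes a convex quadratic over it if and only if the gradient there is a nonnegative combination of the $a_i$ whose constraints are active.
* **Carathéodory's theorem.** A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily of them.

### 2.1 Tikhonov Regularization and Separability

Let $r_\gamma(\eta)\triangleq\frac12\|y-\bar y\|^2+\frac\gamma2\|\xi\|^2$. For $\gamma>0$, let $\eta_\gamma^*=(y_\gamma^*,\xi_\gamma^*)$ be the minimizer in

$$p_\gamma^*\triangleq\min\{r_\gamma(\eta):\ A\eta\ge0\}.\tag{2}$$

Partition the observations into at least two blocks. Let $C$ consist of the rows $(\ell,m)$ of $A$ with $\ell$ and $m$ in different blocks, and let $Q$ be the polyhedron defined by the other rows. Define

$$\mathcal L(\eta,\theta)\triangleq r_\gamma(\eta)-\langle\theta,C\eta\rangle,\qquad g_\gamma(\theta)\triangleq\min_{\eta\in Q}\mathcal L(\eta,\theta).\tag{3}$$

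The minimization splits into one QP per block. We denote its unique solution by $\eta(\theta)$.

The function $g_\gamma$ is concave, and $g_\gamma(\theta)\le\mathcal L(\eta^*_\gamma,\theta)\le p_\gamma^*$ for $\theta\ge0$. Let $\theta^*\ge0$ collect the multipliers of the rows of $C$ in (2). The optimality conditions give $\eta(\theta^*)=\eta^*_\gamma$ and $g_\gamma(\theta^*)=p_\gamma^*$. A vector $\theta\ge0$ is called *$\delta$-optimal* if $g_\gamma(\theta)\ge p_\gamma^*-\delta$.

Suppose $\varphi$ is an affine function plus $\frac12|\cdot|^2$, where $|\cdot|$ is an inner product norm, and $z$ minimizes $\varphi$ over a convex set $S$. The linear term in the expansion of $\varphi$ at $z$ is nonnegative on $S$, so

$$\varphi(w)\ge\varphi(z)+\tfrac12|w-z|^2,\qquad w\in S.\tag{4}$$

In particular, for $\theta$ of any sign,

$$\boxed{\ \mathcal L(\eta,\theta)\ \ge\ g_\gamma(\theta)+\tfrac12\|\eta-\eta(\theta)\|_\gamma^2,\qquad\eta\in Q.\ }\tag{5}$$

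### 2.2 The P-APG Algorithm

Put $\bar\gamma\triangleq\min\{1,\gamma\}$ and $L\triangleq\|C\|^2/\bar\gamma$, so that $\|C\eta\|^2\le L\|\eta\|_\gamma^2$ for all $\eta$. Both methods start from $\tilde\theta^1=\theta^0=0$ and compute

$$\theta^k=\Big(\tilde\theta^k-\tfrac1L\,C\eta(\tilde\theta^k)\Big)_+,\qquad k\ge1.\tag{6}$$

*Gradient ascent* takes $\tilde\theta^{k+1}=\theta^k$. *P-APG* takes

$$\tilde\theta^{k+1}=\theta^k+\frac{t_k-1}{t_{k+1}}(\theta^k-\theta^{k-1}),\qquad t_0=0,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2 .$$

The following rates are those of Beck and Teboulle [3]. We derive them from (5).

**Lemma 1.** *Let $\varepsilon_k\triangleq p_\gamma^*-g_\gamma(\theta^k)$. For $k\ge1$,*

$$\varepsilon_k\le\frac{L\|\theta^*\|^2}{2k}\quad\text{for gradient ascent},\qquad \varepsilon_k\le\frac{2L\|\theta^*\|^2}{(k+1)^2}\quad\text{for P-APG}.$$

*Proof.* Let $\tilde\eta=\eta(\tilde\theta^k)$ and $\psi(\theta)=\mathcal L(\tilde\eta,\theta)-\frac L2\|\theta-\tilde\theta^k\|^2$. By (5) at $\tilde\theta^k$, every $\eta\in Q$ satisfies

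$$\mathcal L(\eta,\theta^k)-\mathcal L(\tilde\eta,\theta^k)\ \ge\ \tfrac12\|\eta-\tilde\eta\|_\gamma^2-\langle\theta^k-\tilde\theta^k,C(\eta-\tilde\eta)\rangle\ \ge\ -\tfrac L2\|\theta^k-\tilde\theta^k\|^2 .$$

Thus $g_\gamma(\theta^k)\ge\psi(\theta^k)$. By (6), $\theta^k$ maximizes $\psi$ over $\theta\ge0$. Applying (4) to $-\psi$ and using $\mathcal L(\tilde\eta,\theta)\ge g_\gamma(\theta)$, we get

$$g_\gamma(\theta)-g_\gamma(\theta^k)\le\tfrac L2\big(\|\theta-\tilde\theta^k\|^2-\|\theta-\theta^k\|^2\big),\qquad\theta\ge0.\tag{7}$$

For gradient ascent, the choice $\theta=\theta^{k-1}$ shows that $\varepsilon_k$ is nonincreasing. With $\theta=\theta^*$ the right side telescopes, so $k\varepsilon_k\le\frac L2\|\theta^*\|^2$.

For P-APG, put $u^0=0$ and $u^k=t_k\theta^k-(t_k-1)\theta^{k-1}$. The update rule says that $t_k\tilde\theta^k-(t_k-1)\theta^{k-1}=u^{k-1}$. Take $\theta=(1-1/t_k)\theta^{k-1}+\theta^*/t_k$ in (7) and multiply by $t_k^2$. Concavity of $g_\gamma$ and the identity $t_k^2-t_k=t_{k-1}^2$ give

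$$t_k^2\varepsilon_k-t_{k-1}^2\varepsilon_{k-1}\le\tfrac L2\big(\|\theta^*-u^{k-1}\|^2-\|\theta^*-u^k\|^2\big).$$

Sum over $k$ and use $t_k\ge(k+1)/2$. ∎

### 2.3 Error Bounds

The iteration counts involve the following constants from [2].

**Definition 1.** Let $\hat x$ and $\hat y$ be the means of the $\bar x_\ell$ and the $\bar y_\ell$. Let $\upsilon$ be the minimum of $\|\bar x_\ell-\bar x_m\|^2$ over $\ell,m$ in different blocks. For $\alpha>0$ define $\eta^\alpha=(y^\alpha,\xi^\alpha)$ by

$$y^\alpha_\ell=\hat y+\tfrac\alpha2\|\bar x_\ell-\hat x\|^2,\qquad\xi^\alpha_\ell=\alpha(\bar x_\ell-\hat x).$$

Set

$$B_\theta^*(\gamma)\triangleq\inf_{\alpha>0}\frac{2r_\gamma(\eta^\alpha)}{\alpha\upsilon},\qquad B_\theta^*\triangleq B_\theta^*(0).$$

As in [2], statements involving these constants presuppose $\upsilon>0$.

Given $\delta\ge0$ and any $\delta$-optimal $\theta_{\gamma,\delta}$, write $\eta_{\gamma,\delta}=(y_{\gamma,\delta},\xi_{\gamma,\delta})\triangleq\eta(\theta_{\gamma,\delta})$.

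**Theorem 1** (cf. [2, Theorem 2]). *For all $\gamma>0$ and $\delta\ge0$,*

$$\|y_{\gamma,\delta}-y^*\|\ \le\ \sqrt{\gamma\|\xi^*\|^2+2\delta}\ \le\ \|\xi^*\|\sqrt\gamma+\sqrt{2\delta},\tag{8}$$

$$\|(A\eta_{\gamma,\delta})_-\|\ \le\ 2\sqrt{N\delta}+2B_x\sqrt{N-1}\,\sqrt{\frac{2\delta}\gamma}\ \le\ 2\sqrt{N\delta}+B_xN\sqrt{\frac{2\delta}\gamma}.\tag{9}$$

*Moreover, $\|C\|^2\le2N+4B_x^2(N-1)$. For $\delta>0$ and $k\ge1$, the iterate $\theta^k$ is $\delta$-optimal as soon as*

$$k+1\ge\|C\|B_\theta^*(\gamma)\sqrt{\frac2{\bar\gamma\delta}}\ \ \text{ for P-APG},\qquad k\ge\frac{\big(\|C\|B_\theta^*(\gamma)\big)^2}{2\bar\gamma\delta}\ \ \text{ for gradient ascent}.\tag{10}$$

*Proof.* If $A\eta\ge0$, then $\eta\in Q$ and $\mathcal L(\eta,\theta_{\gamma,\delta})\le r_\gamma(\eta)$. Hence (5) gives

$$\|\eta-\eta_{\gamma,\delta}\|_\gamma^2\le2\big(r_\gamma(\eta)-p_\gamma^*\big)+2\delta.\tag{11}$$

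Take $\eta=\eta^*$. Since $r_0(\eta^*)\le r_0(\eta^*_\gamma)\le p_\gamma^*$, the right side is at most $\gamma\|\xi^*\|^2+2\delta$. This proves (8).

Taking $\eta=\eta_\gamma^*$ instead gives

$$\|y_{\gamma,\delta}-y_\gamma^*\|\le\sqrt{2\delta},\qquad\|\xi_{\gamma,\delta}-\xi_\gamma^*\|\le\sqrt{2\delta/\gamma}.\tag{12}$$

By expanding the square and by Cauchy–Schwarz, respectively,

$$\|A_1y\|^2=2N\|y\|^2-2\Big(\sum_\ell y_\ell\Big)^2\le2N\|y\|^2,\qquad\|A_2\xi\|^2\le4B_x^2(N-1)\|\xi\|^2.\tag{13}$$

This bounds $\|C\|^2\le\|A_1\|^2+\|A_2\|^2$. Since $A\eta_\gamma^*\ge0$, we have $\|(A\eta_{\gamma,\delta})_-\|\le\|A(\eta_{\gamma,\delta}-\eta_\gamma^*)\|$. Now (9) follows from (12), (13) and $2\sqrt{N-1}\le N$.

Finally, $(A\eta^\alpha)_{\ell m}=\frac\alpha2\|\bar x_\ell-\bar x_m\|^2$. Therefore $\eta^\alpha\in Q$ and

$$0\le p^*_\gamma=g_\gamma(\theta^*)\le\mathcal L(\eta^\alpha,\theta^*)\le r_\gamma(\eta^\alpha)-\tfrac{\alpha\upsilon}2\sum_i\theta_i^* .$$

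So $\|\theta^*\|\le\sum_i\theta^*_i\le B_\theta^*(\gamma)$, and Lemma 1 gives (10). ∎

**Remark 1.** The counts printed in [2] are $\|C\|B_\theta^*(\gamma)\sqrt{2/(\gamma\delta)}$ for P-APG and $2(\|C\|B_\theta^*)^2/(\gamma\delta)$ for gradient ascent, both with $L=\|C\|^2/\gamma$. The first follows from (10) for all $\gamma\le1$.

For the second, let $V=\frac1N\sum_\ell\|\bar x_\ell-\hat x\|^2$. The entries of $y^\alpha-\bar y$ have mean $\alpha V/2$, so $\|y^\alpha-\bar y\|^2\ge N\alpha^2V^2/4=\frac V4\|\xi^\alpha\|^2$. Hence $B_\theta^*(\gamma)\le(1+4\gamma/V)B_\theta^*$, and (10) gives the second count whenever $\gamma\le\min\{1,V/4\}$.

We turn to the subgradients.

**Definition 2.** Let $a_i$ denote the rows of $A_2$. Let $\kappa$ be the maximum of $1/\sigma_{\min}$ over the matrices formed by nonempty, linearly independent families of these rows (and $\kappa=1$ if $A_2=0$). Thus $\|\mu\|\le\kappa\|\sum_{i\in I}\mu_ia_i\|$ for every such family $(a_i)_{i\in I}$ and every $\mu\in\mathbb R^I$.

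The constant $\kappa$ depends only on the locations $\bar x_\ell$.

**Theorem 2** (cf. [2, Theorem 3]). *For all $\gamma>0$ and $\delta\ge0$,*

$$\|\xi_\gamma^*-\xi^*\|\le\kappa\|A_1(y_\gamma^*-y^*)\|\le\kappa\|A_1\|\|\xi^*\|\sqrt\gamma,\tag{14}$$

$$\|\xi_{\gamma,\delta}-\xi^*\|\le\kappa\|\xi^*\|\sqrt{2N\gamma}+\sqrt{2\delta/\gamma}.\tag{15}$$

*Proof.* Let $d=\xi_\gamma^*-\xi^*$ and $h=A_1(y_\gamma^*-y^*)$. Then $\langle a_i,d\rangle+h_i=(A\eta_\gamma^*)_i-(A\eta^*)_i$. Both points are feasible, so

$$\langle a_i,d\rangle\le|h_i|\ \text{ if $i$ is active at }\eta_\gamma^*,\qquad\langle-a_i,d\rangle\le|h_i|\ \text{ if $i$ is active at }\eta^*.\tag{16}$$

Each of $\xi_\gamma^*$ and $\xi^*$ minimizes $\frac12\|\xi\|^2$ subject to the constraints, with its own $y$ held fixed. Each is therefore a nonnegative combination of its own active rows. Hence $d$ is a nonnegative combination of the signed rows in (16).

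By Carathéodory's theorem, $d=\sum_{i\in I}\mu_is_ia_i$, where $\mu\ge0$, $s_i=\pm1$, and the vectors $s_ia_i$ occur in (16) and are linearly independent. In particular, no index is used with both signs, and $\|\mu\|\le\kappa\|d\|$. Thus

$$\|d\|^2=\sum_{i\in I}\mu_i\langle s_ia_i,d\rangle\le\|\mu\|\,\|h\|\le\kappa\|d\|\,\|h\| ,$$

which is the first inequality in (14). The second follows from (8) with $\delta=0$ and $\theta_{\gamma,0}=\theta^*$. Adding (12) and using $\|A_1\|\le\sqrt{2N}$ gives (15). ∎

## 3 Comparison with Earlier Proofs

The closest work is [2] and its conference version [1]; we know of no later proof of these theorems. The table shows what replaces each ingredient of [2].

| Purpose | In [2] | Here |
|---|---|---|
| Fitted values | Hölder estimate from two variational inequalities, then primal recovery | Put $\eta=\eta^*$ in (11) |
| Matrix norms | Laplacian spectra of the complete graph and the star, giving $\mathcal O(N)$ | The line (13), giving $\mathcal O(\sqrt N)$ |
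| Rates | Danskin's theorem, Nesterov's theorem and two rate theorems, all quoted | Lemma 1, proved from (5) |
| Subgradients | Yen's theorem, quoted, with an unspecified constant | (16) and Carathéodory's theorem, with the constant $\kappa$ |

Several ingredients are borrowed. The estimate (12) and its derivation from strong convexity are standard; see [4], [13, Theorem 3.2] and [2, Theorem 1]. The point $\eta^\alpha$ and its use to bound $\theta^*$ come from [2, Lemma 2]. The telescoping argument in Lemma 1 is that of [3, 17].

The first inequality in (14) is, apart from its constant, a case of Yen's theorem [18]. A familiar route to such estimates, in the spirit of [15], divides the parameter space into polyhedral pieces and joins the estimates on the pieces. Exact local Lipschitz moduli are computed in [6] from families of active sets. Our proof compares the two solutions directly and needs no subdivision, continuity argument or limit.

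Reducing to independent rows is the usual device in proofs of Hoffman's bound [12], and $\kappa$ is a constant of that type. Applying Carathéodory's theorem to a difference of two solutions is modelled on the proximity arguments of [8, 10].

## 4 Counterexamples to the Uncorrected Counts

Both examples have two blocks of equal size and satisfy the standing assumptions of [2].

### 4.1 The step size for large $\gamma$

Take blocks $\mathcal C_1,\mathcal C_2$ of size $\bar N>n+1$ with $\upsilon>0$. Let $\bar y=1$ on $\mathcal C_1$ and $\bar y=-1$ on $\mathcal C_2$. Put $z=(\bar y,0)$, and let $e^+$ and $e^-$ be the indicator vectors of $\mathcal C_1\times\mathcal C_2$ and $\mathcal C_2\times\mathcal C_1$. Writing $C\eta=A_3y+A_4\xi$, we have

$$\mathbb Rz\subset Q,\qquad Cz=2(e^--e^+),\qquad A_3^\top e^\pm=\mp\bar N\bar y .$$

Run P-APG with $L=\|C\|^2/\gamma$ and let $\gamma\to\infty$. We claim that for each fixed $k\ge1$,

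$$\theta^k=\gamma^k\big(c_ke^\pm+o(1)\big)$$

with $c_k>0$ and alternating signs. This holds for $k=1$ because $\eta(0)=z$.

If it holds up to $k$, then $\tilde\theta^{k+1}=\gamma^k(ce^\pm+o(1))$ for some $c>0$. Now $\eta(\theta)$ is the $\|\cdot\|_\gamma$-projection of $(\bar y+A_3^\top\theta,\ A_4^\top\theta/\gamma)$ onto $Q$. For $\theta=\tilde\theta^{k+1}$ this point lies within $\|\cdot\|_\gamma$-distance $o(\gamma^k)$ of $\mp c\bar N\gamma^kz\in Q$, and hence so does its projection. Then (6) gives the claim for $k+1$.

It follows that $g_\gamma(\theta^k)\le\mathcal L(\mp z,\theta^k)\to-\infty$ for each fixed $k\ge1$. Also $g_\gamma(0)=0$, and $p_\gamma^*\ge p_1^*>0$ because $z$ is infeasible. On the other hand, $\alpha=\gamma^{-1/2}$ shows that $B_\theta^*(\gamma)=\mathcal O(\sqrt\gamma)$. So for $\delta=p_1^*/2$ the printed P-APG count stays bounded, and for large $\gamma$ no iterate within that count is $\delta$-optimal.

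### 4.2 The constant in the gradient ascent count

Take $n=1$ and $\gamma=1$, so that our step size agrees with that of [2]. Let $M$ be a large even integer and $R=M^3$. All asymptotics refer to $M\to\infty$.

*The data.* Let $\bar x_\ell=b_\ell/R$. The integers $b_\ell$ take the value $-1$ exactly $R^2+1$ times, the value $0$ exactly $R^2$ times, and each of the values $1,\dots,M$ and $M+R$ once. Call the last point the outlier. Form the blocks according to the parity of $b_\ell$, so that $\upsilon=R^{-2}$.

Let $\eta^\circ=(y^\circ,\xi^\circ)$ list the values and left derivatives at the $\bar x_\ell$ of the convex function $\max\{0,\ x/R,\ x-M/R+M/R^2\}$. Define $\lambda_{\ell m}=1$ when $(b_\ell,b_m)$ is one of

$$(M+R,M),\ (M,M-1),\ \dots,\ (2,1).$$

Define $\lambda_{\ell m}=R^{-2}$ when $(b_\ell,b_m)=(1,0)$, and $\lambda_{\ell m}=0$ otherwise. Then $\lambda$ is supported on constraints active at $\eta^\circ$, and $A_2^\top\lambda=\xi^\circ$. Set $\bar y=y^\circ-A_1^\top\lambda$. The optimality conditions give $\eta_1^*=\eta^\circ$, and $p_1^*=\mathcal O(1)$.

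*The constant $B_\theta^*$ is bounded.* We have $\bar y_\ell=2+M/R^2$ at the outlier and $|\bar y_\ell|\le(1+|b_\ell|)/R^2$ elsewhere. Moreover $\hat y=\mathcal O(R^{-2})$ and $\hat x=\mathcal O(R^{-1})$. Choose $\alpha$ so that $y^\alpha$ equals $\bar y$ at the outlier; then $\alpha\to4$. At the other points $|y^\alpha_\ell-\bar y_\ell|=\mathcal O((1+b_\ell^2)/R^2)$, so

$$\|y^\alpha-\bar y\|^2=\mathcal O\big((R^2+M^5)/R^4\big)=\mathcal O(\upsilon).$$

Hence $B_\theta^*\le B$ for a constant $B>0$ independent of $M$.

*Nearly optimal multipliers are large.* Let $c_\ell=2$ if $2\le b_\ell\le M$, let $c_\ell=R$ at the outlier, and let $c_\ell=0$ otherwise. Let $v$ have $y$-components $b_\ell^2$ and $\xi$-components $R(2b_\ell-c_\ell)$. Then

$$(Av)_{\ell m}=(b_\ell-b_m)(b_\ell-b_m-c_\ell).$$

The only negative entries are $M-1$ entries equal to $-1$, all in rows of $C$. Also $\langle\lambda,Av\rangle=2-M$. For $t\ge0$ and $\theta\ge0$ we therefore have $\eta^\circ+tv\in Q$ and

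$$g_1(\theta)\le\mathcal L(\eta^\circ+tv,\theta)\le p_1^*+t\big(2-M+\sqrt M\|\theta\|\big)+\tfrac{t^2}2\|v\|^2 .$$

With $t=\|v\|^{-2}$ and $M\ge6$, this yields

$$\|\theta\|\le\tfrac12\sqrt M\quad\Longrightarrow\quad p_1^*-g_1(\theta)\ge\tfrac12\|v\|^{-2}.\tag{17}$$

*The contradiction.* Suppose the printed gradient ascent count holds for all $\delta>0$. Since $\varepsilon_k$ is nonincreasing, $\varepsilon_k\le2LB^2/k$ for all $k\ge1$. By (7),

$$\|\theta^{k}-\theta^{k-1}\|^2\le2(\varepsilon_{k-1}-\varepsilon_k)/L .$$

So $\|\theta^1\|^2\le2p_1^*/L=\mathcal O(1)$, and by Cauchy–Schwarz $\|\theta^{2k}-\theta^k\|^2\le2k\varepsilon_k/L\le4B^2$. Consequently

$$\|\theta^{2^j}\|=\mathcal O(1+j),\qquad\varepsilon_{2^j}\le2LB^2\,2^{-j}.$$

Both $L$ and $\|v\|$ are bounded by polynomials in $M$. Thus some $j=\mathcal O(\log M)$ gives $\varepsilon_{2^j}<\frac12\|v\|^{-2}$ while $\|\theta^{2^j}\|=\mathcal O(\log M)$. For large $M$ this contradicts (17).

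## 5 Conclusion

The bounds of Aybat and Wang on the fitted values, the constraint violation and the number of iterations all follow from the growth inequality (5). Their subgradient bound needs only one further step, an application of Carathéodory's theorem. The resulting proof is elementary, gives an explicit subgradient constant, and shows that $\|C\|=\mathcal O(\sqrt N)$. It departs from the printed iteration counts only in two constants, each of which fails in general as printed.

## References

1. Aybat, N.S., Wang, Z.: A parallel method for large scale convex regression problems. Proc. IEEE Conference on Decision and Control (2014). arXiv:1407.7220
2. Aybat, N.S., Wang, Z.: A parallelizable dual smoothing method for large scale convex regression problems. arXiv:1608.02227 (2016)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
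4. Beck, A., Teboulle, M.: A fast dual proximal gradient algorithm for convex minimization and applications. Oper. Res. Lett. **42**, 1–6 (2014)
5. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific (1999)
6. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025)
7. Chen, W., Mazumder, R.: Subgradient regularized multivariate convex regression at scale. arXiv:2005.11588 (2020)
8. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)
9. Danskin, J.M.: The Theory of Max-Min. Springer (1967)
10. Granot, F., Skorin-Kapov, J.: Some proximity and sensitivity results in quadratic integer programming. Math. Program. **47**, 259–268 (1990)
11. Hildreth, C.: Point estimates of ordinates of concave functions. J. Amer. Statist. Assoc. **49**, 598–619 (1954)
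12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
13. Lu, J., Johansson, M.: Convergence analysis of approximate primal solutions in dual first-order methods. arXiv:1502.06368 (2015)
14. Mazumder, R., Choudhury, A., Iyengar, G., Sen, B.: A computational framework for multivariate convex regression and its variants. arXiv:1509.08165 (2015)
15. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
16. Seijo, E., Sen, B.: Nonparametric least squares estimation of a multivariate convex regression function. Ann. Statist. **39**, 1633–1657 (2011)
17. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
18. Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math. Oper. Res. **20**, 695–708 (1995)
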